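# Navigating to the Best Policy When There May Be No Way Back

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best policy identification from a single trajectory of a Markov Decision Process that is not assumed to be communicating. An action may then destroy every later chance of learning, so the order in which samples are collected matters. For every compact class of finite MDPs in which identification is possible, and every instance of that class, we determine the exact limit of the optimal expected sample complexity divided by $\log(1/\delta)$. The limit is the value of a stochastic shortest path problem in which evidence must be bought before risky actions become available. It reduces to the known navigation-constrained max-min formula when all models communicate. It can be infinite, even at a communicating instance. For semi-algebraic classes we prove that the sample complexity is then polynomial in $1/\delta$, so that no intermediate rate occurs. Finally, instance-optimal algorithms need not exist. For finite classes we characterize exactly the sample complexities that one algorithm can attain simultaneously.

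## 1 Introduction

The instance-dependent theory of pure exploration rests on a principle that goes back to Chernoff [Che59]. To answer with confidence $1-\delta$, a learner must gather $\log(1/\delta)$ units of evidence against every model that has a different answer. The cheapest way of doing so is described by a vector of sampling proportions, and one algorithm can learn these proportions on every instance [GK16].

Al Marjani, Garivier and Proutiere [AGP21] brought this principle to best policy identification (BPI) along a single trajectory. They showed that the proportions must satisfy flow conservation equations, called *navigation constraints*, and derived a lower bound $T_o(M)\log(1/\delta)$. They assume that every model is communicating, and they point out that identification can be impossible otherwise.

Flow conservation is only one of the two differences between a trajectory and a simulator. The other is that some actions cannot be undone: a prototype breaks, or a vehicle leaves a region it cannot re-enter. Prior knowledge often makes learning possible all the same, because a danger can be assessed from elsewhere. We ask what the sample complexity is in that case.

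**Our contributions.** We make no recurrence assumption and impose no safety constraint. The learner only has to be correct with probability $1-\delta$ on a given compact class.

- We find the exact characteristic time $T(M)\in[0,\infty]$, with matching lower and upper bounds (Theorem 4). It involves a new family of constraints: a move can be made only when the models not yet excluded remain learnable after it.
- We prove a gap theorem for semi-algebraic classes (Theorem 5). At each instance, the optimal sample complexity is either $(T(M)+o(1))\log(1/\delta)$ with $T(M)$ finite, or $\delta^{-\Theta(1)}$. Every positive rational exponent occurs, already at a communicating MDP with two states.
- For finite classes, we characterize the functions $M\mapsto v(M)$ that bound the normalized sample complexity of a single algorithm (Theorem 6). There are classes on which every algorithm exceeds $T(M)$ by an arbitrarily large factor at some instance.

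### 1.1 Related work

**Instance-specific bounds.** Characteristic times have been studied for bandits [GK16, DS26], for MDPs with a generative model [AP21], for episodic MDPs [KJ26], and for controlled Markov chains under recurrence assumptions [NV15, AGP21]. Finite-time guarantees on one trajectory, in terms of the diameter, appear in [Wan26]. In all these settings an experiment that is available once remains available.

**Irreversible and safe exploration.** Hu and Wei [HW89], and later Chan, Fuh and Hu [CFH06], study regret when arms must be played in a known order. The idea that a logarithmic amount of evidence must precede an irreversible switch is present in their work. In our problem, which actions are irreversible is itself unknown. Safe exploration algorithms enlarge a certified set of actions step by step [TBK16, WWJ22]. There the safety constraint is prescribed, whereas ours is derived from correctness.

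**Multiple-environment MDPs.** For finitely many models, Raskin and Sankur [RS14] and Chatterjee, Doyen, Raskin and Sankur [CDRS25] decide whether an objective can be met with probability arbitrarily close to one. They do not determine the optimal duration. Appendix C, which serves as a tool, adapts their recursion on revealing transitions and learning by sampling.

**Outline.** Section 2 gives the setting. Section 3 defines $T(M)$ and states the lower bound. Section 4 presents the algorithm and Section 5 the main results. Section 6 compares them with the communicating case. The remaining proofs are in the appendix.

## 2 Setting and notation

**Discounted MDPs.** There are $S$ states, an initial state $s_0$, a finite set $\mathcal Z$ of state-action pairs and a discount factor $\gamma\in[0,1)$. Rewards take finitely many values. An *outcome* $y\in\mathcal Y$ consists of a reward and a next state $s(y)$. A model $M$ gives a law $p_M(z)$ on $\mathcal Y$ for each pair $z$. A *transition* is an element $f=(z,y)$ of $\mathcal Z\times\mathcal Y$, and $p_M(f)$ is its probability. The learner knows a class $\mathbb M$ that contains the true model.

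**Pure exploration with fixed confidence.** A *move* at state $s$ is either a pair $(s,a)$, or an *answer* $(s,\pi)$, which stops and returns the deterministic policy $\pi$. Let $J$ be the total number of moves. An algorithm maps each history to a distribution over the moves at the current state, and $\tau$ is the number of pairs it plays. It is $\delta$-PC if, under every $M\in\mathbb M$, it stops and returns the optimal policy with probability at least $1-\delta$. We study

$$\tau^\star_\delta(M)=\inf\{\mathbb E_{M,\mathbb A}[\tau]:\ \mathbb A\text{ is }\delta\text{-PC on }\mathbb M\}.$$

**Assumption 1.** The class $\mathbb M$ is compact, and each of its models has a unique optimal policy.

**Assumption 2.** A $\delta$-PC algorithm exists for every $\delta>0$.

Assumption 2 only says that the problem has a solution. Outside Section 6, we use uniqueness only because it makes the set of models in which a given answer is correct open in $\mathbb M$. Our theorems therefore also hold, without uniqueness, for the task of returning $\pi$ with $V^\pi>V^\star-\varepsilon$ at every state.

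**Learnable sets.** For $K\subseteq\mathbb M$ and a state or move $u$, define

$$e_u(K)=\inf_{\mathbb A}\ \sup_{M\in K}\mathbb P_{M,\mathbb A}(\text{no correct answer}),$$

where $\mathbb A$ ranges over algorithms of bounded duration that start from the state $u$, or with the move $u$. We set $e_u(\emptyset)=0$. For finite $K$, truncation shows that the restriction to bounded duration is immaterial. We call $K$ *learnable from $u$* if $e_u(K)=0$. Conditioning on the first outcome gives

$$e_{s(y)}(K)\le e_z(K)/\rho\qquad\text{if }p_M(z,y)\ge\rho>0\text{ for all }M\in K.\tag{1}$$

A class is *semi-algebraic* if it is described by a finite Boolean combination of polynomial inequalities. Examples are finite classes, polytopes of mixtures, and polynomial images of boxes. The following is proved in Appendix C.

**Proposition 1.** *There are integers $h,h'$, depending only on the state, action and outcome spaces, with the following properties.*

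*(a) If $K\subseteq\mathbb M$ is compact and all its finite subsets are learnable from a state $s$, then so is $K$. Error $\varepsilon$ is achievable within $O(\log(1/\varepsilon))$ steps if $K$ is finite, and within $\varepsilon^{-O(1)}$ steps if $K=\mathbb M$ is semi-algebraic.*

*(b) A finite set that is not learnable from a move $u$ has a subset $W$ with $|W|\le h$ that is not learnable from $u$. Every such $W$ satisfies $e_u(W)\ge(\rho/J)^{h'}$, where $\rho$ is the least positive transition probability in $W$. If $\mathbb M$ is semi-algebraic, so is the set of $h$-tuples that are not learnable from $u$.*

**Notation.** An *end component* $(E,c)$ is a nonempty set $E$ of pairs with laws $c=(c_z)_{z\in E}$, such that the states of $E$ are closed and strongly connected under the transitions possible under $c$. A *flow* on it is a vector $n\in\mathbb R_+^E$ that satisfies the navigation constraints

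$$\sum_a n_{sa}=\sum_z n_z\,c_z(\text{next state}=s)\qquad\text{for all }s.$$

We write $|n|=\sum_zn_z$ and use the convention $0\cdot\infty=0$. The counts after $t$ steps are $N_z(t)$ and $N_f(t)$. The Bernoulli relative entropy is denoted by $\operatorname{kl}$.

## 3 Sample complexity lower bound

We define a control problem that does not involve $\delta$. Time and evidence are measured in units of $\log(1/\delta)$, so single steps are free.

**Information constraints.** A *position* $(s,F,x)$ consists of a state, a set $F$ of observed transitions, and an evidence function $x:\mathbb M\to[0,\infty]$. The initial position is $(s_0,\emptyset,0)$. The surviving models are

$$\operatorname{Surv}(F,x)=\{M'\in\mathbb M:\ p_{M'}(f)>0\text{ for all }f\in F,\ \ x(M')<1\}.$$

**Irreversibility constraints.** A move $u$ is *permitted* at $(F,x)$ if every finite subset of $\operatorname{Surv}(F,x)$ is learnable from $u$. In particular, an answer is permitted when it is correct in all survivors. Permission is never lost as $F$ and $x$ grow.

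**Plans.** When the true model is $M$, four operations are available at $(s,F,x)$.

1. *Step.* Play a permitted pair $z$ at $s$ for free, observe $y\sim p_M(z)$, and go to $(s(y),F\cup\{(z,y)\},x)$.
2. *Dwell.* Choose an end component $(E,c)$ of permitted pairs that contains $s$, and a flow $n$ on it. Pay $|n|$. If $p_M$ differs from $c$ on $E$, the run ends in failure. Otherwise add $\sum_zn_z\operatorname{KL}(c_z,p_{M'}(z))$ to $x(M')$ for every $M'$.
3. *Stop* with a permitted answer.
4. *Give up.*

A *plan* $\Pi$ is a randomized, history-dependent rule for choosing operations. It draws its dwells from a finite menu and uses a bounded number of them. Let $\operatorname{cost}_M(\Pi)$ be its expected payment under $M$, and let $\operatorname{fail}_M(\Pi)$ be the probability that it does not end with *Stop*. The characteristic time is

$$T(M)=\inf\{\operatorname{cost}_M(\Pi):\ \operatorname{fail}_M(\Pi)=0,\ \ \mathbb E_M[\text{number of operations}]<\infty\},\tag{2}$$

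with $\inf\emptyset=\infty$.

**Remark 1.** A move is blocked by a *set* of models that could no longer be told apart after it. This set may include models with the same optimal policy as $M$. Hence $T(M)$ depends on models that do not appear in the usual lower bound.

### 3.1 A finite proxy for the characteristic time

Fix $M$ and a mesh $\eta>0$. For $n\in\mathbb R_+^{\mathcal Z}$, put $x_n(M')=\sum_zn_z\operatorname{KL}(p_M(z),p_{M'}(z))$.

For each $F$ and $u$, the set of $k\in\mathbb N^{\mathcal Z}$ such that $u$ is permitted at $(F,x_{\eta k})$ is upward closed. By Dickson's lemma it has finitely many minimal elements. So there is an integer $\bar k$ such that permission depends only on the coordinatewise minimum $k\wedge\bar k$.

The *$\eta$-problem* has the finitely many positions $(s,F,k)$ with $k\in\{0,\dots,\bar k\}^{\mathcal Z}$. Permission is evaluated at $(F,x_{\eta k})$. A dwell uses an end component of $M$ and raises $k$ to some $k'\ne k$ with $k'-k$ supported on that component. Its price is the mass of the cheapest flow that dominates $\eta(k'-k)$.

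Call a deterministic positional rule *proper* if it terminates almost surely from every position. Let $T_\eta(M)$ be the least cost of a proper rule that almost surely does not give up from the initial position. Such a rule defines a plan admissible in (2), so $T(M)\le T_\eta(M)$.

**Proposition 2.** *There is a constant $C_M$ such that, for every $\eta>0$,*

$$\liminf_{\delta\to0}\frac{\tau^\star_\delta(M)}{\log(1/\delta)}\ \ge\ T_\eta(M)-C_M\eta.$$

*In particular, the left-hand side is at least $T(M)$.*

## 4 Algorithm

We turn any plan $\Pi$ with at most $d$ dwells into a $\delta$-PC algorithm. The algorithm follows the plan while always keeping a way to finish correctly if the plan goes wrong. Fix $\xi\in(0,1/4)$ and write $L=\log(1/\delta)$.

### 4.1 Sampling rule

Steps are played as prescribed. To execute a dwell $(E,c,n)$ at $s$, let $\omega$ be the stationary state-action law of the uniform policy on $(E,c)$, and set

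$$\tilde n=(1+4\xi)n+\xi\omega.$$

Play the policy $\pi(a|s')\propto\tilde n_{s'a}$. This is the oracle policy of [AGP21] for the flow $\tilde n$.

The dwell proceeds in *attempts* $i=1,2,\dots$. Attempt $i$ lasts until every $z\in E$ has been played $\lceil i\tilde n_zL\rceil$ times during the attempt and the state is $s$ again. It is *accepted* if the empirical laws $\hat c_z$ of these first $\lceil i\tilde n_zL\rceil$ outcomes satisfy

$$|\hat c_z(y)-c_z(y)|\le\zeta c_z(y)\qquad\text{for all }z\in E,\ y\in\mathcal Y.\tag{3}$$

The first accepted attempt *completes* the dwell. Outcomes seen during a dwell are not passed to the plan. We fix $\zeta\in(0,1)$ so small that, with the maximum taken over the menu,

$$(1-\zeta)(1+4\xi)(1-\xi)-2\zeta d\max|\tilde n|\ge1+\xi.\tag{4}$$

### 4.2 Stopping rule

A *stage* is either one dwell, or a sequence of steps that lasts until $F$ grows or the plan chooses another kind of operation. There are at most $d'=2d+|\mathcal Z||\mathcal Y|+1$ stages. At its start, each stage receives a finite deadline $H\ge1$, which may depend on the past.

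The algorithm maintains a set $K$ of models. To *retreat* means to finish the run with an algorithm of bounded duration whose error on $K$, from the current state, is at most $\delta^2$.

> **Algorithm 1: Navigate, Stop or Retreat.** Set $K=\mathbb M$ and execute $\Pi$, with the following rules.
>
> 1. When a step adds a transition $f$ to $F$, remove from $K$ all $M'$ with $p_{M'}(f)<\delta^2/H$.
> 2. When a dwell produces a transition $f$ that is impossible under $c$, make the same removal and retreat.
> 3. When a dwell is completed, update $x$ and remove from $K$ all $M'$ with $x(M')>1-\xi$.
> 4. When $\Pi$ gives up, or a stage has used $H$ samples and needs another, retreat.
> 5. When $\Pi$ stops, return its answer.

**Proposition 3.** *Retreating is always possible. For all small enough $\delta$, Algorithm 1 is $\delta$-PC on $\mathbb M$, whatever the deadlines.*

## 5 Main results and sample complexity analysis

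**Theorem 4 (Characteristic time).** *For every $M\in\mathbb M$,*

$$\lim_{\delta\to0}\frac{\tau^\star_\delta(M)}{\log(1/\delta)}=T(M)\in[0,\infty].$$

*Moreover, $T(M)\le T_\eta(M)\le T(M)+C_M\eta$ for every $\eta>0$.*

**Theorem 5 (Logarithmic or polynomial).** *Suppose that $\mathbb M$ is semi-algebraic and $T(M)=\infty$. Then there are $0<a\le b<\infty$ such that $\delta^{-a}\le\tau^\star_\delta(M)\le\delta^{-b}$ for all small $\delta$.*

The algorithm behind Theorem 4 is correct on all of $\mathbb M$, but it is tuned to be fast on $M$. Example 2 below shows that this cannot be avoided. For finite classes, the next result gives all attainable compromises.

**Theorem 6 (Simultaneous attainability).** *Let $\mathbb M$ be finite and $v:\mathbb M\to\mathbb R_+$. The following are equivalent.*

*(i) There are $\delta$-PC algorithms $\mathbb A_\delta$ such that $\limsup_{\delta\to0}\mathbb E_{M,\mathbb A_\delta}[\tau]/\log(1/\delta)\le v(M)$ for all $M\in\mathbb M$.*

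*(ii) For every $\varepsilon>0$, some plan satisfies $\operatorname{cost}_M\le v(M)+\varepsilon$ and $\operatorname{fail}_M\le\varepsilon$ for all $M\in\mathbb M$.*

### 5.1 Proof sketch

For the lower bounds, we change measure at the first forbidden move instead of at the stopping time. This shows that a correct algorithm rarely makes such a move. We then build a plan that shadows the algorithm and pays for the samples taken in an end component just before leaving it. The expected number of payments is bounded, so rounding them costs $O(\eta)$. The shadow fails with small probability, and the finiteness of the $\eta$-problem lets us remove this failure.

For Theorem 5, semi-algebraicity implies that a move which no finite amount of evidence on the available pairs can unlock carries a risk that decays only polynomially with time. An algorithm that runs for $\delta^{-o(1)}$ steps must therefore avoid such moves. Its shadow then shows that $T(M)$ is finite.

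The upper bounds follow from Proposition 1 and from two choices of deadlines in Algorithm 1. Appendices A and B contain the full proofs.

## 6 Comparison with the communicating case

Restricted to the class $\mathbb M$, the constant of [AGP21] is

$$T_o(M)=\inf\{|n|:\ n\text{ is a flow of }M,\ x_n\ge1\text{ on }\operatorname{Alt}(M)\}.$$

Here $M$ is communicating, and $\operatorname{Alt}(M)$ consists of the $M'\in\mathbb M$ with $M\ll M'$ and a different optimal policy.

**Proposition 7.** *If every model of $\mathbb M$ is communicating, then $T(M)=T_o(M)$.*

*Proof.* The uniform policy visits every pair infinitely often, so it separates any finite set of models. All pairs are therefore permitted. A plan can step until $F$ contains every transition possible under $M$, buy any flow feasible for $T_o(M)$, and stop. Conversely, $M$ always survives. So on every run that stops, the sum of the flows bought is feasible for $T_o(M)$. ∎

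The examples below use $\gamma=1/2$.

**Example 1 (The price of a trap that is not there).** State $0$ has actions *wait* and *dive*, and state $1$ has a single action. Let $g:[0,1/8]\to[0,1/4]$ be continuous and strictly increasing, with $g(0)=0$.

- In $M_0$, waiting stays at $0$ with a Bernoulli$(1/2)$ reward. Diving leads to state $1$, which leads back to $0$, both with reward $1$. This model is communicating.
- In $M_{\theta,\pm}$, for $\theta\in[0,1/8]$, state $1$ is absorbing with reward $0$. Waiting stays at $0$ with a Bernoulli$(1/2\pm g(\theta))$ reward. With probability $\theta$, diving falls to state $1$ with reward $0$. Otherwise it stays at $0$, with reward $1$ for the sign $+$ and reward $0$ for the sign $-$.

Diving is optimal in $M_0$. It is also optimal in $M_{\theta,+}$, where its value is at least $14/9$ and that of waiting is at most $3/2$. Waiting is optimal in $M_{\theta,-}$. Since $\operatorname{Alt}(M_0)$ is empty, $T_o(M_0)=0$.

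First take the class $\{M_0,M_{\theta,+},M_{\theta,-}\}$ with $\theta>0$. Only waiting is permitted while the last two models survive, so

$$T(M_0)=1/\operatorname{kl}\big(1/2,\,1/2+g(\theta)\big).$$

Now take the full class with $g(\theta)=\theta^{\alpha/2}/4$, where $\alpha>0$. It is semi-algebraic for rational $\alpha$. We claim that

$$\tau^\star_\delta(M_0)=\Theta(\delta^{-\alpha}).$$

For the upper bound, wait $m$ times and dive once. The dive reveals the answer unless it falls with reward $0$, in which case we use the majority of the waiting rewards. The error is at most $\sup_\theta\theta e^{-2mg(\theta)^2}$. This is at most $\delta$ for $m=\lceil8\delta^{-\alpha}/\alpha\rceil$.

For the lower bound, put $\theta=5\delta$ and $t=\lfloor1/(128g(\theta)^2)\rfloor$. By Pinsker's inequality, the laws of $t$ waiting rewards under $M_0$ and under $M_{\theta,\pm}$ are within $1/8$ in total variation. Suppose that $\mathbb E_{M_0}[\tau]\le t/4$. Then, with $M_0$-probability at least $3/4$, the algorithm dives or stops after at most $t$ waits. The laws of these initial histories under $M_{\theta,+}$ and $M_{\theta,-}$ thus have common mass at least $1/2$. After each such history, the two conditional error probabilities sum to at least $\theta$. Hence $2\delta\ge\theta/2$, a contradiction.

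With $g(\theta)=1/(2\log(1/\theta))$, the same two arguments place $\tau^\star_\delta(M_0)$ between the orders $\log^2(1/\delta)$ and $\log^3(1/\delta)$. So Theorem 5 does not extend to all compact classes.

**Example 2 (No instance-optimal algorithm).** The initial state has two actions. They lead, with reward $0$, to two absorbing states with Bernoulli rewards. For $\varepsilon\in(0,1/4)$, the four models have the pairs of means

$$(\tfrac12,\tfrac12)\pm(\tfrac14,-\varepsilon)\qquad\text{and}\qquad(\tfrac12,\tfrac12)\pm(\varepsilon,-\tfrac14).$$

Either mean determines the model, so both actions are permitted. Going to the state whose mean is $1/2\pm1/4$ shows that $T(M)\le8$ in all four models.

However, the first action is chosen without information. A plan with vanishing failure probability enters one of the two states with probability at least $1/2-o(1)$. In the model where that state has mean $1/2+\varepsilon$, it must then exclude the mean $1/2-\varepsilon$ before stopping. By Theorem 6, every attainable $v$ satisfies

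$$\max_Mv(M)\ge\frac1{2\operatorname{kl}(1/2+\varepsilon,\,1/2-\varepsilon)},$$

which is unbounded as $\varepsilon\to0$.

## 7 Conclusion

Without the communicating assumption, the max-min formula, the $\log(1/\delta)$ rate and instance optimality can each fail. Theorems 4, 5 and 6 describe what replaces them. Our results are asymptotic, assume finitely many reward values, and make no claim of computational efficiency. Two questions remain open: the exact exponent in the polynomial regime, and the extension of Theorem 6 to infinite classes.

## Appendix A. Sample complexity lower bounds

Fix $M$. End components and flows refer to $p_M$ unless stated otherwise. The letter $C$ denotes constants that depend only on $M$, and $p_M(s|z)$ is the probability of moving to $s$.

We use two facts from [BCR98, Chapter 2]. A set defined from semi-algebraic sets by a first-order formula is semi-algebraic. A semi-algebraic function $\phi:(0,1)\to(0,\infty)$ satisfies $r^a<\phi(r)<r^{-a}$ for some $a>0$ and all small $r$.

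### A.1 Flows

For $\ell\in\mathbb R^{\mathcal Z}$, define the imbalance $\operatorname{imb}(\ell)=\sum_s\big|\sum_a\ell_{sa}-\sum_z\ell_zp_M(s|z)\big|$.

**Lemma 8.** *(a) If $\ell\ge0$ is supported on an end component $E$, some flow $n\ge\ell$ on $E$ satisfies $|n|\le|\ell|+C\operatorname{imb}(\ell)$.*

*(b) For every $P\subseteq\mathcal Z$ there is a function $\psi_P$ on states, bounded by $C$, such that for all $z=(s,a)\in P$,*

$$\psi_P(s)-\sum_{s'}p_M(s'|z)\psi_P(s')\ \ge\ \mathbf 1\{z\text{ lies in no end component contained in }P\}.$$

*Proof.* (a) The projection of $\ell$ on the subspace of $\mathbb R^E$ with zero imbalance is within $C\operatorname{imb}(\ell)$ of $\ell$. Add to it a multiple, of that order, of the strictly positive stationary flow of the uniform policy on $E$.

(b) A nonnegative vector with zero imbalance is a stationary measure of a policy, so its support is a union of end components. Consider the linear program that maximizes, over such vectors supported on $P$, the mass of the pairs counted by the indicator. Its value is zero. Any feasible point of its dual is a function $\psi_P$ as required. ∎

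### A.2 Forbidden moves

Fix a scale $L$. A history of length $t$ is *typical* if

$$|N_f(t')-p_M(f)N_z(t')|\le L^{2/3}\qquad\text{for all }t'\le t\text{ and all }f=(z,y).$$

Let $u$ be a move that is not permitted at $(F,x_n)$, and let $\Lambda\in\mathbb N$. Define $\mathcal V(F,n,u,\Lambda)$ as the event that, at some time $t$, the history is typical, its set of transitions is $F$, the counts satisfy $N_z(t)\le n_zL+\Lambda$ for all $z$, and the algorithm chooses $u$.

A sequence $(\mathbb A_j,L_j)$ with $L_j\to\infty$ is *$\eta$-cautious* if the $M$-probability of each such event with $n\in\eta\mathbb N^{\mathcal Z}$ tends to zero.

**Lemma 9.** *Let $\mathbb A$ be $\delta$-PC and let $W\subseteq\mathbb M$ be finite. Suppose that every history realizing $\mathcal V=\mathcal V(F,n,u,\Lambda)$ is at least $\lambda$ times as likely under each $M'\in W$ as under $M$. Then $\lambda\,e_u(W)\,\mathbb P_M(\mathcal V)\le\delta$.*

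*Proof.* Assume $\mathbb P_M(\mathcal V)>0$. Draw a history from $\mathbb P_M(\cdot\mid\mathcal V)$, cut at the first time $\mathcal V$ is realized, and continue as $\mathbb A$ would. This is an algorithm that starts with $u$. It therefore errs with probability at least $e_u(W)$ under some $M'\in W$. Summing over the histories gives $\delta\ge\mathbb P_{M'}(\mathcal V,\text{ error})\ge\lambda\,\mathbb P_M(\mathcal V)\,e_u(W)$. ∎

**Lemma 10.** *If $\mathbb A_j$ is $\delta_j$-PC, $\delta_j\to0$ and $L_j=\log(1/\delta_j)$, then $(\mathbb A_j,L_j)$ is $\eta$-cautious for every $\eta$.*

*Proof.* Take a finite $W\subseteq\operatorname{Surv}(F,x_n)$ with $e_u(W)>0$. There is $\kappa>0$ with $x_n\le1-2\kappa$ on $W$. For $M'\in W$, the log-likelihood ratio of an $M$-possible history realizing $\mathcal V$ is

$$\sum_{f\in F}N_f\log\frac{p_M(f)}{p_{M'}(f)},$$

and all these logarithms are finite. A pair with $n_z=0$ is played at most $\Lambda$ times and contributes $O(1)$. A pair with $n_z>0$ has finite divergence, so by typicality it contributes at most $n_zL_j\operatorname{KL}(p_M(z),p_{M'}(z))+O(L_j^{2/3})$. For large $j$, Lemma 9 thus applies with $\lambda=\delta_j^{1-\kappa}$, and $\mathbb P_M(\mathcal V)\le\delta_j^\kappa/e_u(W)\to0$. ∎

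### A.3 The shadow of an algorithm

Fix an algorithm $\mathbb A$, reals $L,\eta>0$, and integers $\Lambda\ge1$ and $w\ge0$. The *shadow* is a plan that copies the moves of $\mathbb A$ as steps and stops. It maintains $k\in\mathbb N^{\mathcal Z}$, initially zero, and evaluates permission at $(F,x_{\eta k})$.

It works in rounds. At the start of a round, let $u$ be the next move of $\mathbb A$. Let $P$ be the set of permitted pairs that have been played at least $w$ times.

- If $u$ is not permitted, give up. If it is a permitted answer, stop.
- If $u$ is a permitted pair that lies in no end component contained in $P$, play it. This is a *short round*.
- Otherwise let $E\subseteq P$ be the maximal end component containing $u$. Copy $\mathbb A$ until it announces a move outside $E$. The current state is still in $E$. With $\Delta N$ the counts of this *long round*, dwell on the cheapest flow dominating $\eta\lceil\Delta N/(\eta L)\rceil$, and add $\lceil\Delta N/(\eta L)\rceil$ to $k$.

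The shadow also gives up instead of exceeding $\Lambda L$ steps, starting round $\Lambda+1$, or dwelling when $\operatorname{imb}(\Delta N)>L^{3/4}$. Its true evidence is at least $x_{\eta k}$, so its operations are legal. Let $X\le\Lambda+1$ be the index of the round in which it ends.

**Lemma 11.** *The shadow satisfies $\mathbb E_M[X]\le C(1+w)$, and on every run its payment is at most*

$$\tau/L+CX(\eta+L^{-1/4}).\tag{5}$$

*If $(\mathbb A_j,L_j)$ is $\eta$-cautious and $\limsup_j\mathbb E_{M,\mathbb A_j}[\tau]/L_j\le v$, then the shadows satisfy*

$$\limsup_j\operatorname{fail}_M\le\frac{v+C(1+w)}{\Lambda}.\tag{6}$$

*Proof.* Inequality (5) follows by applying Lemma 8(a) to each long round.

Let $P_t$ be the set $P$ of the round that contains step $t$. It is nondecreasing, so it takes at most $|\mathcal Z|+1$ values. By telescoping,

$$\sum_t\big[\psi_{P_t}(s_t)-\psi_{P_t}(s_{t+1})\big]\le C.$$

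At most $w|\mathcal Z|$ steps play outside $P_t$, and each contributes at least $-2C$. By Lemma 8(b), every other step has a nonnegative conditional mean, which is at least $1$ in a short round. The number of steps is bounded, so the expected number of short rounds is at most $C(1+w)$.

Distinct maximal end components of $P$ share no state. Two consecutive long rounds must therefore have different sets $P$. This gives the bound on $\mathbb E_M[X]$.

By Markov's inequality, the limits on steps and rounds account for the right-hand side of (6). By the maximal Azuma–Hoeffding inequality, the history stays typical up to time $\Lambda L$ with probability $1-o(1)$. On a typical history, for large $L$,

$$\operatorname{imb}(\Delta N)\le2+2|\mathcal Z||\mathcal Y|L^{2/3}\le L^{3/4}.$$

The only remaining cause of failure is a forbidden move. At the start of each round, $N_z\le\eta k_zL+\Lambda$ and $k_z\le\Lambda/\eta+\Lambda$. So a forbidden move after a typical history realizes one of finitely many events $\mathcal V(F,\eta k,u,\Lambda)$. Each has vanishing probability. ∎

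**Lemma 12.** *If $(\mathbb A_j,L_j)$ is $\eta$-cautious and $\limsup_j\mathbb E_{M,\mathbb A_j}[\tau]/L_j\le v<\infty$, then $T_\eta(M)\le v+C_M\eta$.*

*Proof.* Take $w=0$. Replacing $k$ by $k\wedge\bar k$ turns the shadow into a strategy of bounded length for the $\eta$-problem, without increasing its payment. By Lemma 11, its expected payment is at most $v+C_M\eta+o(1)$, where $C_M$ depends on neither $\eta$ nor $\Lambda$.

There are finitely many proper rules. Let $q$ be the least positive probability with which one of them gives up from the initial position. Charge $\Gamma=(v+C_M\eta+1)/q$ for giving up.

A finite stochastic shortest path problem that has strictly positive costs and a proper rule has an optimal proper rule [BT91]. Add a positive cost to every operation and let it tend to zero. It follows that the best proper rule costs no more than any strategy of bounded length. By (6), its cost is at most

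$$v+C_M\eta+\Gamma(v+C)/\Lambda$$

for every $\Lambda$. Its cost is thus at most $v+C_M\eta<\Gamma q$, so it gives up with probability zero. ∎

### A.4 Proof of Proposition 2

Let $v$ be the lower limit, which we may assume finite. Choose $\delta_j\to0$ and $\delta_j$-PC algorithms with $\mathbb E_M[\tau]/\log(1/\delta_j)\to v$. Apply Lemmas 10 and 12. ∎

### A.5 Lower bound in Theorem 5

Suppose that no exponent $a>0$ works. Then there are $\delta_j\to0$ and $\delta_j$-PC algorithms $\mathbb A_j$ such that

$$L_j:=\max\{\mathbb E_{M,\mathbb A_j}[\tau],\ \log(1/\delta_j)\}=\delta_j^{-o(1)}.$$

We show that this sequence is $\eta$-cautious for some $\eta$. Lemma 12 with $v=1$ then gives $T(M)<\infty$, a contradiction.

There are finitely many triples $(F,R,u)$ with $R\subseteq\mathcal Z$. Choose $\eta$ so large that, whenever $u$ is permitted at $(F,x_{t\mathbf 1_R})$ for some $t$, it is permitted at $(F,x_{\eta\mathbf 1_R})$.

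Let $u$ be forbidden at $(F,x_n)$, where $n\in\eta\mathbb N^{\mathcal Z}$ has support $R$. Then $u$ is forbidden at $(F,x_{t\mathbf 1_R})$ for every $t$. By Pinsker's inequality and Proposition 1(b), for every $r>0$ the set

$$\{M'\in\mathbb M:\ p_{M'}(f)>0\text{ for }f\in F,\ \ \|p_{M'}(z)-p_M(z)\|_1\le r\text{ for }z\in R\}$$

contains an $h$-tuple that is not learnable from $u$.

Let $\phi(r)$ be the supremum, over these tuples, of their least positive transition probability. This function is positive and semi-algebraic, so $\phi(r)>r^{a'}$ for some $a'$ and all small $r$. Take $r=L_j^{-2}$, and a tuple $W_j$ whose positive probabilities all exceed $r^{a'}$. Proposition 1(b) gives $e_u(W_j)\ge L_j^{-O(1)}$.

Consider the ratio $\mathbb P_{M'}/\mathbb P_M$ for $M'\in W_j$, on a history realizing $\mathcal V(F,n,u,\Lambda)$. Pairs in $R$ give $O(L_j)$ factors, each at least $1-Cr$. The other pairs give at most $\Lambda|\mathcal Z|$ factors, each at least $r^{a'}$. So Lemma 9 applies with $\lambda=L_j^{-O(1)}$, and

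$$\mathbb P_M(\mathcal V)\le\delta_jL_j^{O(1)}\to0.\qquad∎$$

### A.6 Theorem 6: (i) implies (ii)

We need a shadow that does not know $M$. When a pair $z$ has been played $w$ times, let $c_z$ be the element of the finite set $\{p_{M'}(z):M'\in\mathbb M\}$ nearest to its empirical law, and keep this estimate fixed. The shadow uses the law of a pair only after $w$ plays, so we may replace $p_M$ by $c$ throughout. Let it also give up if a long round leaves the states of $E$. This defines a single plan.

Under each $M$, this plan coincides with the shadow of Section A.3 as long as all estimates are right. Inequality (5) holds on all runs, with $C$ maximized over the finitely many possible kernels $c$.

Choose $w$ so that, under every $M$, some estimate is wrong with probability at most $\varepsilon/3$. Then choose $\Lambda$ so that the right-hand side of (6) is at most $\varepsilon/3$ for every $M$. Then choose $\eta$ with $C(\Lambda+1)\eta\le\varepsilon/2$. By Lemmas 10 and 11, the plan built from $\mathbb A_\delta$ satisfies (ii) for small $\delta$. ∎

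## Appendix B. Sample complexity upper bounds

### B.1 Correctness: proof of Proposition 3

**Retreating is possible.** The evidence function is lower semicontinuous, so $K$ stays compact. By construction, $K\subseteq\operatorname{Surv}(F,x)$. By Proposition 1(a), it suffices to check that the finite subsets of $K$ are learnable from the current state.

Initially this follows from Assumption 2. Inside a dwell, every state of $E$ carries a permitted pair. After a step, or after rule 2, the pair just played was permitted and every model of $K$ gives positive probability to the observed transition. The claim then follows from (1).

**Completing a dwell under a wrong model.** Fix $M'\in\mathbb M$ and a dwell $(E,c,n)$. Write $D_z=\operatorname{KL}(c_z,p_{M'}(z))$. If some $D_z$ is infinite, (3) cannot hold under $M'$. Otherwise, the negative terms in the sum defining $D_z$ add up to at least $-1$. So (3) implies

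$$\sum_y\hat c_z(y)\log\frac{c_z(y)}{p_{M'}(z,y)}\ \ge\ (1-\zeta)D_z-2\zeta.$$

Set

$$G=\min\Big\{2,\ \sum_z\tilde n_z\big[(1-\zeta)D_z-2\zeta\big]_+\Big\}.$$

We may draw the outcomes of each pair in each attempt from separate i.i.d. lists. Changing measure on each list shows that attempt $i$ is accepted with $M'$-probability at most $e^{-iLG}$. Given the past, the dwell is therefore completed with probability at most

$$\min\Big\{1,\ \sum_{i\ge1}e^{-iLG}\Big\}\le2e^{-LG}.$$

Consequently, the product of $\frac12e^{LG}\mathbf 1\{\text{completed}\}$ over successive dwells is a nonnegative supermartingale under $M'$. If $x(M')>1-\xi$, then (4) shows that the values $G$ of the completed dwells sum to at least $1+\xi$. By the maximal inequality, rule 3 removes $M'$ with $M'$-probability at most $2^d\delta^{1+\xi}$.

**Total error.** In one stage, a transition of probability below $\delta^2/H$ occurs with probability at most $|\mathcal Y|\delta^2$. If $M'$ stays in $K$, a permitted answer is correct and a retreat errs with probability at most $\delta^2$. The algorithm always terminates. Its error under $M'$ is thus at most

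$$2^d\delta^{1+\xi}+(d'|\mathcal Y|+1)\delta^2,$$

which is below $\delta$ for small $\delta$, uniformly in $M'$. ∎

### B.2 Proof of Theorem 4

Take a plan admissible in (2). At the start of a stage, let $B\ge1$ bound the duration of the retreats for the current $K$, over all states from which $K$ is learnable. Under $M$, the stage is almost surely finite. Choose $H$ so that the deadline is missed with conditional probability at most $1/B$. After histories that are impossible under $M$, take $H=1$. Under $M$, only deadlines cause retreats, so the expected time spent retreating is at most $d'$.

Under $M$, the chain during a dwell is irreducible with stationary law $\tilde n/|\tilde n|$. By the renewal theorem, for large $L$ and all $i$, attempt $i$ has expected length at most $(1+\xi)i|\tilde n|L$. Attempts are independent because they all start from the same state. Each is rejected with probability at most some $\beta_L\to0$. The dwell therefore has expected length at most

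$$(1+\xi)|\tilde n|L\sum_{i\ge1}i\beta_L^{i-1}=(1+\xi+o(1))|\tilde n|L.$$

A completed dwell returns to its initial state. So, until a deadline is missed, the operations have the same law as in the plan. The steps contribute $O(1)$ in expectation. Hence

$$\limsup_{\delta\to0}\frac{\mathbb E_M[\tau]}L\le(1+\xi)\big[(1+4\xi)\operatorname{cost}_M(\Pi)+\xi d\big].\tag{7}$$

Let $\xi\to0$ and take the infimum over plans. This gives $\limsup\tau^\star_\delta(M)/L\le T(M)$. Proposition 2 then gives both assertions. ∎

### B.3 Upper bound in Theorem 5

By Assumption 2, every finite subset of $\mathbb M$ is learnable from $s_0$. Apply Proposition 1(a). ∎

### B.4 Theorem 6: (ii) implies (i)

Take a plan from (ii). By making it give up after a large number of operations, we may assume that its length is bounded and that $\operatorname{fail}_M\le2\varepsilon$ for all $M$. Use this bound as the deadline for stages made of steps, and use $H=\lceil(1+\xi)|\tilde n|L\rceil$ for dwells. Decrease $\zeta$ so that, for every dwell in the menu, no law $p_M(z)\ne c_z$ satisfies (3).

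If $p_M=c$ on $E$, the dwell is completed in time with probability $1-o(1)$. Otherwise it is completed with probability $o(1)$. The run thus follows the plan outside an event of probability $o(1)$, and it retreats when the plan fails.

The class has finitely many subsets. By Proposition 1(a), all retreats can be done within $C_{\mathbb M}L$ steps, where $C_{\mathbb M}$ depends only on the class. In particular, the whole run lasts $O(L)$ steps. So (7) holds for all $M$ at once, with an extra term $2\varepsilon C_{\mathbb M}$. Let $\xi\to0$ and then $\varepsilon\to0$, and choose $\mathbb A_\delta$ by a diagonal argument. ∎

## Appendix C. Learnable sets: proof of Proposition 1

### C.1 A recursion

Fix $K\subseteq\mathbb M$. Let $F$ be a set of transitions and let $c=(c_z)_{z\in R}$ be a family of laws indexed by some $R\subseteq\mathcal Z$. Let $K[F,c]$ be the set of models in $K$ that give positive probability to each $f\in F$ and equal $c$ on $R$. For $z\notin R$, write $c+(z,\nu)$ for the extension of $c$ by $c_z=\nu$.

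We define a set of states $\operatorname{Win}(F,c)$ by downward induction on $|F|+|R|$. It contains $s$ if there are a set $U\ni s$ and a move $\sigma(s')$ at each $s'\in U$ such that the following hold for all $s'\in U$.

- **(W1)** If $\sigma(s')$ is an answer, it is correct throughout $K[F,c]$.
- **(W2)** If $\sigma(s')=z$ is a pair and $(z,y)\notin F$, then $s(y)\in\operatorname{Win}(F\cup\{(z,y)\},c)$.
- **(W3)** If $\sigma(s')=z$ is a pair outside $R$, then $s'\in\operatorname{Win}(F,c+(z,\nu))$ for every law $\nu$.
- **(W4)** If $\sigma(s')=z$ is a pair and $(z,y)\in F$, then $s(y)\in U$. Moreover, following $\sigma$ from $s'$ with outcomes drawn from $c$ leads, with positive probability, to an answer, a pair outside $R$, or a transition outside $F$.

We say that $K$ *wins from $s$* if $s\in\operatorname{Win}(\emptyset,\emptyset)$.

**Lemma 13.** *If $K$ does not win from $s$, then neither does some subset of size at most $h$.*

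*Proof.* The sets $\operatorname{Win}$ shrink as the class grows. If $s\notin\operatorname{Win}(F,c)$, each of the boundedly many candidates $(U,\sigma)$ violates a condition. One model witnesses a violation of (W1), and none is needed for (W4). By induction, a bounded number of models witnesses a violation of (W2) or (W3). Take the union over candidates. The depth of the induction is bounded as well. ∎

### C.2 Losing sets have a large error

We first record an inequality. Suppose that the models of $K'$ equal $c$ on a set $B$ of pairs. Let $\mathcal X$ be the set of moves outside $B$ at states reachable from $s$ through $B$ under $c$. Then

$$\min_{u\in\mathcal X}e_u(K')\le J\,e_s(K').\tag{8}$$

Indeed, until its first move outside $B$, an algorithm has the same law under all models of $K'$. Some $u\in\mathcal X$ is that move with probability at least $1/J$. Simulating the initial history conditionally on this event gives an algorithm that starts with $u$, with an error at most $J$ times larger.

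**Lemma 14.** *Let $K$ be finite, with least positive transition probability $\rho$. If $K$ does not win from $s$, then $e_s(K)\ge(\rho/J)^{2^{|K|}J+3}$.*

*Proof.* Put $\lambda=\rho/J$. There are at most $2^{|K|}J$ numbers $e_u(K')$ with $K'\subseteq K$ and $u$ a move. So for some $1\le i\le2^{|K|}J+1$, none of them lies in $(\lambda^{i+1},\lambda^i]$.

Call a move $u$ *good* for $(F,c)$ if $e_u(K[F,c])\le\lambda^{i+1}$. By the choice of $i$, the bound $\lambda^i$ already suffices. Call a state good if it has a good move. We show by downward induction that the set $U$ of good states lies in $\operatorname{Win}(F,c)$. We use four facts.

1. A good answer is correct, since its error is $0$ or $1$.
2. Goodness is preserved when $c$ is extended.
3. If $z$ is good, then $s(y)$ is good for $(F\cup\{(z,y)\},c)$. This follows from (1) and from (8) with $B=\emptyset$.
4. From a good state, some path of good pairs in $R$, possible under $c$, reaches a good move that is not a pair in $R$. This follows from (8) with $B$ the set of good pairs in $R$.

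Let $\sigma$ choose the first move of a shortest path as in fact 4. Together with the induction hypothesis, the four facts give (W1)–(W4).

So if $K$ does not win from $s$, no move at $s$ is good for $(\emptyset,\emptyset)$. By (8), $e_s(K)\ge\lambda^{i+1}/J\ge\lambda^{i+2}$. ∎

### C.3 Winning sets are learnable

**Lemma 15.** *A compact set $K$ that wins from $s$ is learnable from $s$, with the durations stated in Proposition 1(a).*

*Proof.* Fix $\varepsilon\in(0,1)$ and a real $\ell\ge\max\{1,\log(1/\varepsilon)\}$. Define the compact sets

$$K_{r,\rho}[F,c]=\{M\in K:\ p_M(f)\ge\rho\text{ on }F,\ \ \|p_M(z)-c_z\|_1\le r\text{ on }R\}.$$

Let $c_{\min}$ be the least positive entry of $c$, with $c_{\min}=1$ if $R$ is empty. Put $\Delta(m)=\sqrt{2(|\mathcal Y|+1)\ell/m}$. By Hoeffding's inequality and a union bound over subsets of $\mathcal Y$, the empirical law of $\lceil m\rceil$ samples is within $\ell_1$-distance $\Delta(m)$ of the true law with probability at least $1-\varepsilon$.

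**Certificates.** We define a predicate $\operatorname{Cert}(s,F,c;\rho,r,t)$ by downward induction. It requires $r\le c_{\min}/2$. It also requires a pair $(U,\sigma)$ with $s\in U$ that satisfies (W4), and reals $m\ge\ell$ and $t'\ge0$ with

$$H+t'\le t,\qquad\text{where }H=16S|\mathcal Z|m(2/c_{\min})^S,$$

such that the following hold for all $s'\in U$.

- **(C1)** If $\sigma(s')$ is an answer, it is correct throughout $K_{r,\rho}[F,c]$.
- **(C2)** If $\sigma(s')=z$ is a pair and $f=(z,y)\notin F$, then $\operatorname{Cert}(s(y),F\cup\{f\},c;\min\{\rho,\varepsilon/H\},r,t')$ holds.
- **(C3)** If $\sigma(s')=z$ is a pair outside $R$, then for every law $\hat\nu$ there are $\nu$ and $r'\ge\max\{r,\|\hat\nu-\nu\|_1+\Delta(m)\}$ such that $\operatorname{Cert}(s',F,c+(z,\nu);\rho,r',t')$ holds.

The predicate is preserved when $r$ decreases or $t$ increases.

**A certificate gives an algorithm.** Follow $\sigma$ for one *phase*. If a transition outside $F$ occurs, continue with the certificate in (C2). If $\sigma$ prescribes a pair outside $R$ that has been played $\lceil m\rceil$ times in this phase, continue with the certificate that (C3) gives for its empirical law. If the phase would exceed $H$ steps, answer arbitrarily. The total duration is at most $t$.

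Let $M\in K_{r,\rho}[F,c]$. By (W4), each block of $S$ steps ends the phase or plays a pair outside $R$ with conditional probability at least $(c_{\min}/2)^S$. A phase contains at most $2|\mathcal Z|m$ such plays. By the Chernoff bound, it exceeds $H$ steps with probability at most $e^{-m}\le\varepsilon$.

A transition of probability below $\varepsilon/H$ occurs with probability at most $|\mathcal Y|\varepsilon$. Some empirical law deviates by more than $\Delta(m)$ with probability at most $|\mathcal Z|\varepsilon$. Outside these events, either the answer is correct or $M$ belongs to the set covered by the next certificate. The number of phases is bounded, so the total error is $O(\varepsilon)$, with a constant that depends only on the sizes of the spaces.

**Certificates exist.** We show by downward induction that, if $s\in\operatorname{Win}(F,c)$, then for every $\rho>0$ the predicate holds for some $r>0$ and $t<\infty$. Take $(U,\sigma)$ from the definition of $\operatorname{Win}$, and choose the parameters in the following order.

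1. For each $s'$ and $\nu$ in (W3), induction gives a radius $r_\nu$ and a duration. For each $s'$, cover the simplex by finitely many balls with center $\nu$ and radius $r_\nu/2$. Let $r_*$ be the minimum of $1$ and these half-radii. Set $m=2(|\mathcal Y|+1)\ell/r_*^2$, so that $\Delta(m)=r_*$. This fixes $H$.
2. For each transition in (W2), apply the induction hypothesis with $\min\{\rho,\varepsilon/H\}$. This gives finitely many further radii and durations.
3. As $r\downarrow0$, the compact sets $K_{r,\rho}[F,c]$ decrease to a subset of $K[F,c]$. Correctness of an answer is an open condition, so (W1) gives (C1) for small $r$.

Take $r$ below $c_{\min}/2$, below $r_*$, and below the radii of steps 2 and 3. Take $t'$ equal to the largest of the finitely many durations retained. Then (C1)–(C3) hold, with $r'=r_\nu$ in (C3). Since $K_{r,\rho}[\emptyset,\emptyset]=K$, the set $K$ is learnable.

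**Durations.** If $K$ is finite, then $K_{r,\rho}[F,c]\subseteq K[F,c]$ for all $r$ below a threshold that depends only on $K$ and $c$. By induction, all radii and covers can be chosen independently of $\varepsilon$, $\ell$ and $\rho$. Hence $t=O(\ell)$, and we take $\ell=\max\{1,\log(1/\varepsilon)\}$.

If $K=\mathbb M$ is semi-algebraic, take $\ell=1/\varepsilon$. Values of policies are rational functions of the model, so correctness of an answer is a semi-algebraic condition. Thus $\operatorname{Cert}(s,\emptyset,\emptyset;1,0,t)$ is a first-order condition on $(\varepsilon,t)$. The infimum of the admissible $t$ is a finite semi-algebraic function of $\varepsilon$, and is therefore at most $\varepsilon^{-O(1)}$. ∎

### C.4 End of the proof

By Lemmas 13 and 14, a set whose finite subsets are all learnable from $s$ wins from $s$. Lemma 15 then gives part (a). For finite sets, Lemmas 14 and 15 show that winning and being learnable are equivalent.

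Part (b) is immediate when $u$ is an answer. Let $u=z$ be a pair. A finite set $W$ is learnable from $z$ if and only if each

$$W_y=\{M\in W:\ p_M(z,y)>0\}$$

is learnable from $s(y)$. One direction is (1), and the other follows by concatenating algorithms.

Lemma 13 applied to $W_y$ gives the bound $|W|\le h$. Lemma 14 and (1) give the error bound, with $h'=2^hJ+4$. Finally, (W1)–(W4) express that $W_y$ wins from $s(y)$ by a first-order formula in the coordinates of the tuple $W$. This gives the last assertion. ∎
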